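# A SHORT PROOF OF ROBBINS' CONJECTURE ON THE MINIMAX ESTIMATION OF A RANDOM PROBABILITY

Claude

*Autonomous unpublished manuscript*

A probability $\Theta$ has a prior of which only the first $N$ moments are given, and is to be estimated under squared error loss from the number of successes in $N$ trials. Joshi proved Robbins' conjecture that the relative excess of the minimax risk over the Bayes risk tends to zero uniformly in the prior, with a bound of order $N^{-1/2}$. A short proof is given here, which consists in cancelling the leading coefficient of the risk function. It yields the uniform bound $2^{-N+o(N)}$, in which the base 2 is best possible. The relative excess is also shown to be bounded for $N\ge4$ and unbounded for $N=3$.

*Key words and phrases.* Minimax risk, Bayes risk, binomial mixture, moments, Chebyshev polynomials.

**1. Introduction.** This note gives a new proof of the theorem of Joshi [1], whose setting is as follows. Let $\mathscr P$ be the class of joint distributions of $(X,\Theta)$ under which $0\le\Theta\le1$ and

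$$P(X=j\mid\Theta=\theta)=b_j(\theta)=\binom Nj\theta^j(1-\theta)^{N-j},\qquad j=0,1,\dots,N.$$

An estimate $t$ takes a real value $t_j$ when $X=j$. Its risk under $P$, and the Bayes risk of $P$, are

$$R_N(t,P)=E_P(t_X-\Theta)^2,\qquad R_N(P)=\inf_t R_N(t,P).$$

Let $\mathscr M_N(P)$ consist of those $Q\in\mathscr P$ which give $\Theta$ the same first $N$ moments as $P$. Write $W_N(P)$ for the amount by which the minimax risk over $\mathscr M_N(P)$ exceeds $R_N(P)$. All that we use about the minimax risk is that, for every $t$,

$$\sup_{Q\in\mathscr M_N(P)}R_N(Q)\ \le\ R_N(P)+W_N(P)\ \le\ \sup_{Q\in\mathscr M_N(P)}R_N(t,Q).\tag{1}$$

Let $\rho_N$ be the supremum of $W_N(P)/R_N(P)$ over $\mathscr P$, ratios of the form $0/0$ being omitted.

Skibinsky [5] proved that $W_N(P)\le2^{-N}$. This does not control $\rho_N$, since the Bayes risk can be arbitrarily small. He recorded Robbins' conjecture that

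$$\lim_{N\to\infty}\rho_N=0.\tag{2}$$

Joshi [1] proved (2) in the form $\limsup N^{1/2}\rho_N\le4(2\pi)^{1/2}$. His proof rests on Skibinsky's results about the two extremal priors in $\mathscr M_N(P)$. It compares their $(N+2)$nd moments by a reflection argument and ends with a normal approximation. Li and Yang [4], who study the absolute excess and a related regret, quote Joshi's rate for the relative excess. We know of no other proof of (2).

We shall prove that *for every $N\ge11$ and every $P\in\mathscr P$,*

$$W_N(P)\le 2^{-N}(16N+16)^{\sqrt N+2}\,R_N(P).\tag{3}$$

The factor on the right is $2^{-N+o(N)}$, so (3) implies both (2) and Joshi's rate. The whole proof is in Sections 2 and 3. It needs no extremal priors, no distinction between interior and boundary moments, and no limit theorem.

The remaining sections are complements. Section 4 decides the cases $N=3,4$ left open in [1], and recovers the bounds given there for fixed $N$. Section 5 shows that $\rho_N^{1/N}\to\frac12$.

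The tools are classical. The expression of the risk through $N+1$ moments, and the factors $2^N$ and $4^{-N}$, already occur in [5]. Bounding an expectation by a polynomial majorant is the method of Chebyshev and Markov (see [2]). Lowering a degree by means of a Chebyshev polynomial is the economization of Lanczos [3]. What is added here is inequality (7), which allows the degree to be lowered with a small *relative* error.

**2. Upper bound for minimax risk.** The plan is this. The risk function $r$ of an estimate is a polynomial of degree at most $N+1$. If its degree were at most $N$, the risk would be constant on $\mathscr M_N(P)$. We therefore cancel its top coefficient, which is at most $2^N$ in modulus, by adding a small multiple of a polynomial which lies between $0$ and $r$ and has leading coefficient about $\pm4^N$.

Let $N\ge2$, and let $t$ be a Bayes estimate for $P$, namely a version of $E_P(\Theta\mid X)$ with all $t_j\in[0,1]$. For every $Q$ we have $R_N(t,Q)=E_Q\,r(\Theta)$, where

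$$r(\theta)=\sum_j b_j(\theta)(\theta-t_j)^2=\theta^2-2\theta\sum_j t_jb_j(\theta)+\sum_j t_j^2b_j(\theta).$$

Thus $r$ has degree at most $N+1$, and its coefficient of $\theta^{N+1}$ is

$$a=-2\sum_j(-1)^{N-j}\binom Nj t_j.\tag{4}$$

The coefficients $\binom Nj$ with $j$ of a given parity sum to $2^{N-1}$, so $|a|\le2^N$.

Suppose that $f_+$ and $f_-$ are polynomials of degree $N+1$, with leading coefficients of opposite signs and of modulus at least $L>0$, such that

$$0\le f_\pm\le r\quad\text{on }[0,1].\tag{5}$$

For one of them, say $f$, and some $\lambda\in[0,2^N/L]$, the polynomial $r+\lambda f$ has degree at most $N$. Hence for every $Q\in\mathscr M_N(P)$,

$$R_N(t,Q)\le E_Q(r+\lambda f)(\Theta)=E_P(r+\lambda f)(\Theta)\le(1+\lambda)R_N(P).$$

By (1),

$$W_N(P)\le 2^NL^{-1}R_N(P).\tag{6}$$

To construct $f_\pm$, take a set $J\subset\{0,\dots,N\}$ with $s\le N/2$ elements, and a number $\gamma>0$ such that $\sum_{j\in J}b_j(\theta)\ge\gamma$ on $[0,1]$. A product of numbers in $[0,1]$ is at most each of its factors, so

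$$r(\theta)\ \ge\ \sum_{j\in J}b_j(\theta)(\theta-t_j)^2\ \ge\ \gamma\prod_{j\in J}(\theta-t_j)^2,\qquad 0\le\theta\le1.\tag{7}$$

Put $n=N+1-2s\ge1$. The Chebyshev polynomial $T_n$, defined by $T_n(\cos\phi)=\cos n\phi$, has degree $n$, leading coefficient $2^{n-1}$, and modulus at most 1 on $[-1,1]$. Therefore the polynomials

$$f_\pm(\theta)=\frac{1\pm T_n(2\theta-1)}2\cdot\gamma\prod_{j\in J}(\theta-t_j)^2$$

satisfy (5), have degree $N+1$, and have leading coefficients $\pm\gamma4^{n-1}=\pm\gamma4^{N-2s}$. Now (6) gives

$$W_N(P)\le 2^{-N}\,16^s\,\gamma^{-1}R_N(P).\tag{8}$$

**3. Limit of $\rho_N$.** It remains to choose $J$. Let $N\ge11$ and $m=\lceil\sqrt N\,\rceil$, and let $J$ consist of $N$ and the multiples of $m$ in $[0,N]$. Then

$$s=\lceil N/m\rceil+1\le m+1\le\sqrt N+2\le N/2.$$

For any $\theta$ there is a $k$ with $b_k(\theta)\ge1/(N+1)$. If $\theta\ge\frac12$, then $b_{j+1}(\theta)\ge b_j(\theta)/N$ for all $j<N$, and fewer than $m$ upward steps lead from $k$ into $J$. If $\theta\le\frac12$, then $b_{j-1}(\theta)\ge b_j(\theta)/N$ for all $j>0$, and fewer than $m$ downward steps do so. We may therefore take $\gamma=(N+1)^{-m}$ in (8). This proves (3), and with it (2). ∎

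**4. Finiteness of $\rho_N$.** For any $N\ge4$ we may take $J=\{0,N\}$ and $\gamma=2^{1-N}$ in (8). Hence

$$\rho_N\le128\qquad\text{for all }N\ge4.\tag{9}$$

On the other hand $\rho_3=\infty$, as was known for $N=1,2$ from [5]. To see this let $0<v\le\frac12$. Under $P$ let $\Theta$ take the values $\frac12(1\pm\sqrt{1-v})$ with equal probabilities. Under $Q$ let it take the values $0,\frac12,1$ with probabilities $\frac12(1-v),\,v,\,\frac12(1-v)$. The two priors are symmetric about $\frac12$ and have the same variance, so $Q\in\mathscr M_3(P)$.

The estimate $(0,0,1,1)$ has risk function $4\theta^2(1-\theta)^2$, whence $0<R_3(P)\le v^2/4$. Under $Q$, each of the events $\{X=0,\Theta=0\}$ and $\{X=0,\Theta=\frac12\}$ has probability at least $v/8$. Since $t_0^2+(t_0-\frac12)^2\ge\frac18$, we get $R_3(Q)\ge v/64$. By (1), $\rho_3\ge1/(16v)-1$, and $v$ is arbitrarily small.

The bounds of [1] for fixed $N\ge5$ also follow directly from (6). They state that

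$$\rho_N\le1/K_N,\qquad K_N=2^{-N-1}\min\sum_j(N-2j-2)\binom Nj,\tag{10}$$

where the sum is over the $j$ of one parity in $0\le j<N/2-1$, and the minimum is over the two parities. Put

$$u_j(\theta)=\theta^j(1-\theta)^{N-j}(\theta-t_j)^2=(-1)^{N-j}\{\theta^{N+2}-(N-j+2t_j)\theta^{N+1}+\cdots\}.$$

Pair each $j<N/2-1$ with $j'=N-j$ if $N$ is odd, and with $j'=N-j-1$ if $N$ is even. The pairs are disjoint, $\binom N{j'}\ge\binom Nj$, and $j'-j$ is odd. So $u_j+u_{j'}$ has degree $N+1$, with leading coefficient $(-1)^{N-j+1}$ times

$$j'-j-2(t_{j'}-t_j)\ \ge\ j'-j-2\ \ge\ \tfrac12(N-2j-2).$$

The two sums $\sum_j\binom Nj(u_j+u_{j'})$, one for each parity, therefore serve as $f_\pm$ in (5), with $L=2^NK_N$. This proves (10), and in particular Joshi's values $\rho_5\le64/3$ and $\rho_6\le32$.

**5. Lower bound for $\rho_N$.** Finally we show that

$$\rho_N\ge\frac{2^{-N}}{2N}\qquad\text{for all }N\ge2.\tag{11}$$

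Let $h=\lfloor N/2\rfloor$. Let $t^*_j=0$ for $j\le h$ and $t^*_j=1$ for $j>h$. Writing $r_t$ for the risk function of $t$, we see from (4) that the coefficient of $\theta^{N+1}$ in $r_{t^*}$ has modulus $2\binom{N-1}h\ge2^N/N$.

We start from a standard pair of priors with matching moments. Let $\nu_\pm$ be the law of $\frac12(1+\cos\phi)$ when $\phi$ has density $\{1\pm\cos((N+1)\phi)\}/\pi$ on $[0,\pi]$. For $k\ge1$, the $k$th power of $\frac12(1+\cos\phi)$ is a cosine polynomial with top term $2^{1-2k}\cos k\phi$. Hence $\nu_+$ and $\nu_-$ have the same first $N$ moments, and their next moments differ by $2^{-2N-1}$. The numbers $I_\pm=\int r_{t^*}\,d\nu_\pm$ thus satisfy

$$0<I_\pm\le1,\qquad |I_+-I_-|\ge2^{-N}/(2N).\tag{12}$$

For small $\eta>0$, add to $\nu_\pm$ a mass $\eta^{-h-1/2}$ at $\eta$ and a mass $\eta^{h+1/2-N}$ at $1-\eta$, and divide by the total mass $Z$. The resulting priors define $P_\pm\in\mathscr P$, again with the same first $N$ moments. For every $t$,

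$$Z\,R_N(t,P_\pm)=\int r_t\,d\nu_\pm+\sum_j\{A_j(t_j-\eta)^2+B_j(t_j-1+\eta)^2\},\tag{13}$$

where $A_j\sim\binom Nj\eta^{j-h-1/2}$ and $B_j\sim\binom Nj\eta^{h+1/2-j}$ as $\eta\to0$. Thus $A_j\to\infty$ and $B_j\to0$ for $j\le h$, and the reverse holds for $j>h$.

Taking $t_j=\eta$ for $j\le h$ and $t_j=1-\eta$ for $j>h$ shows that $\limsup Z R_N(P_\pm)\le I_\pm$. So (13) stays bounded at the Bayes estimates, which forces them to converge to $t^*$. Dropping the sum in (13) then gives $\liminf ZR_N(P_\pm)\ge I_\pm$. Hence $R_N(P_+)/R_N(P_-)\to I_+/I_-$, and by (1),

$$\rho_N\ge|I_+-I_-|/\min(I_+,I_-).$$

With (12) this proves (11). Together, (3) and (11) give $\rho_N^{1/N}\to\frac12$.
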